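\documentclass{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newdefinition{rem}{Remark}
\newproof{proof}{Proof}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Onl}{\overline{\overline{\Omega}}}
\newcommand{\Hx}{\mathcal{H}_x}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}
\begin{frontmatter}

\title{Spectral Equivalence for Nonlocal Dirichlet Problems from One Weighted Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the spectral equivalence of Aksoylu and Parks for the scalar nonlocal Dirichlet problem whose kernel is the characteristic function of a ball of radius $\delta$. The lower and upper bounds come out of a single estimate, the arithmetic--geometric mean inequality weighted by a paraboloid. The estimate has explicit constants and holds for every bounded domain and every $\delta>0$. For bounded $\delta$ and uniformly conditioned mass matrices, it gives the mesh independent bound $\mathcal{O}(\delta^{-2})$ for the condition number of the stiffness matrix. For a flat interface of width $\delta$ resolved by a uniform mesh of lowest order elements, a second weight gives the bound $\mathcal{O}(\delta^{-1})$ for the Schur complement, the rate that Aksoylu and Parks observed numerically.
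\end{abstract}

\begin{keyword}
Nonlocal operators \sep nonlocal Poincar\'e inequality \sep Schur test \sep condition number \sep nonlocal substructuring.
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Iterative solvers and substructuring methods are judged by the condition numbers of the matrices they work with. In nonlocal diffusion and in peridynamics \cite{Silling}, points interact up to a distance $\delta$, called the \emph{horizon}, and this length enters the conditioning alongside the mesh size. The scalar model problem on a bounded domain $\Omega\subset\R^d$ is
\begin{equation}\label{eq:strong}
\mathcal{L}u(x):=\int_{|y-x|\le\delta}[u(x)-u(y)]\,dy=b(x),\quad x\in\Omega,
\qquad u=0\ \text{outside }\Omega .
\end{equation}
The main theorem of Aksoylu and Parks \cite[Theorem 1]{AP} states that, for small $\delta$, the associated bilinear form satisfies
\begin{equation}\label{eq:goal}
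\underline{\lambda}\,\delta^{d+2}\norm{u}^2\le a(u,u)\le\overline{\lambda}\,\delta^{d}\norm{u}^2
\end{equation}
in the $L_2$ norm, with positive constants independent of $\delta$. Consequently the finite element stiffness matrix has $\kappa(K)\lesssim\delta^{-2}$, however fine the mesh.

The upper bound in \eqref{eq:goal} is immediate from $2|st|\le s^2+t^2$. The work lies in the lower bound, a nonlocal Poincar\'e inequality with the correct power of $\delta$. The covering by strips in \cite{AMRT} and \cite[Proposition 1]{AP} proves coercivity but does not yield this power. In \cite{AP} the power is taken from Aksoylu and Mengesha \cite{AM}, who argue by compactness. Several direct proofs have appeared since. One can join each point to the exterior of $\Omega$ by a chain of steps and sum the increments, as in \cite{Foss} and \cite[Proposition 3.7]{AABPT}; see also \cite[Lemma 2.7]{FKV}. One can estimate the Fourier symbol and compare with a local problem \cite[\S3]{LNZZ}. One can also imitate the classical proof by the divergence theorem, in an argument that Foss \cite[\S1.2]{Foss} reports from unpublished work. Chaining and the divergence argument are the shortest proofs known to us. Each is a separate argument, to be supplied in addition to the one for the upper bound.

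In this article we show that no separate argument is needed. \emph{The usual proof of the upper bound, carried out with the weight $R^2-|x|^2$ in place of $1$, proves both bounds at once.} The reason is that averaging this weight over a ball lowers it by a constant, and that constant produces the Poincar\'e inequality.

Inserting a positive weight in this way is the classical test of Schur \cite{Schur}. It is closely related to Barta's eigenvalue bound \cite{Barta} and to the ground state representation of Frank and Seiringer \cite{FS}. Positive test functions are also a standard tool for principal eigenvalues of nonlocal operators \cite{GMR,BCV}; in particular, Garc\'ia-Meli\'an and Rossi \cite{GMR} obtain the asymptotics under dilation of a smooth domain, which correspond to $\delta\to0$. The closest uses of weights that we know are those of Foss \cite[\S3.1]{Foss}, who absorbs a term by means of a weight, and of Ignat, Rossi and San Antol\'in \cite[Theorem 1.2]{IRS}, who use the mean inequality with a constant weight for kernels not of convolution type. The paraboloid is the familiar barrier of maximum principle arguments. We claim none of these devices, only the observation that they reduce all of \eqref{eq:goal} to one line of estimates.

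We fix the variational setting in \S\ref{sec:weak}. In \S\ref{sec:spec} we prove \eqref{eq:goal} for every bounded domain and deduce the bound on $\kappa(K)$ for uniformly conditioned mass matrices. In \S\ref{sec:schur}, which is not needed for the main theorem, we change the weight and improve the Schur complement bound of \cite{AP} from $\delta^{-2}$ to $\delta^{-1}$ for a flat interface on a uniform mesh. Conclusions are in \S\ref{sec:concl}. No result from the literature is used in the proofs.

\section{The Variational Setting}\label{sec:weak}

Let $\Omega\subset\R^d$ be bounded and open. No regularity or connectedness is assumed. Choose the origin and $r>0$ so that
\[
\Omega\subset\{|x|\le r\},\qquad\text{and put}\quad R:=r+\delta .
\]
Write $\Hx:=\{y:|y-x|\le\delta\}$, and let $\chi_\delta$ be the characteristic function of $\{|z|\le\delta\}$. The nonlocal closure $\Onl$ is $\Omega$ together with a boundary layer of thickness $\delta$. We need only that it contains $\Hx$ for every $x\in\Omega$. On the space
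\[
V:=\{u\in L_2(\Onl): u=0\text{ on }\Onl\setminus\Omega\},
\]
with the $L_2$ norm $\norm{\cdot}$, the bilinear form of \eqref{eq:strong} is
\[
a(u,v):=\frac12\int_{\Onl}\int_{\Onl}\chi_\delta(x-y)\,[u(y)-u(x)]\,[v(y)-v(x)]\,dy\,dx .
\]
If $w_d$ denotes the volume of the unit ball, the mass and the second moment of the kernel are
\[
m:=\int_{|z|\le\delta}dz=w_d\,\delta^d,\qquad
\sigma:=\int_{|z|\le\delta}|z|^2\,dz=\frac{d\,w_d}{d+2}\,\delta^{d+2}.
\]
Since $u\in V$ vanishes outside $\Omega$, expanding the square gives
\begin{equation}\label{eq:expand}
a(u,u)=m\norm{u}^2-\int_\Omega\int_\Omega\chi_\delta(x-y)\,u(x)\,u(y)\,dy\,dx .
\end{equation}

\section{Spectral Equivalence by a Quadratic Weight}\label{sec:spec}

\subsection{A two-sided estimate}

\begin{prop}\label{prop:main}
For every $\delta>0$ and every $u\in V$,
\begin{equation}\label{eq:twosided}
\frac{\sigma}{R^2}\,\norm{u}^2\le a(u,u)\le\Big(2m-\frac{\sigma}{R^2}\Big)\norm{u}^2 .
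\end{equation}
\end{prop}

\begin{proof}
Let $p(x):=R^2-|x|^2$. For $x\in\Omega$ we have $0<p(x)\le R^2$ and $p\ge0$ on $\Hx$, and
\[
\int_{\Hx}p(y)\,dy=\int_{|z|\le\delta}\big(p(x)-2x\cdot z-|z|^2\big)\,dz=m\,p(x)-\sigma .
\]
In \eqref{eq:expand} use
\[
|u(x)u(y)|\le\frac12\Big(u(x)^2\,\frac{p(y)}{p(x)}+u(y)^2\,\frac{p(x)}{p(y)}\Big),\qquad x,y\in\Omega .
\]
The two terms contribute equally, because $\chi_\delta$ is even. Hence
\begin{align}
\big|a(u,u)-m\norm{u}^2\big|
&\le\int_\Omega\frac{u(x)^2}{p(x)}\int_{\Hx}p(y)\,dy\,dx\label{eq:test}\\
&=\int_\Omega\Big(m-\frac{\sigma}{p(x)}\Big)u(x)^2\,dx
\le\Big(m-\frac{\sigma}{R^2}\Big)\norm{u}^2,\notag
\end{align}
which is \eqref{eq:twosided}.\qed
\end{proof}

\begin{rem}
With $p\equiv1$, inequality \eqref{eq:test} reads $0\le a(u,u)\le2m\norm{u}^2$. This is the upper bound of \cite[Lemma 1]{AP}, obtained by the same elementary inequality. The only further cost of the Poincar\'e inequality is the integral of a quadratic polynomial over a ball. By contrast, chaining splits the form according to the displacement $z=y-x$, telescopes along about $r/|z|$ steps and integrates again in $z$. The divergence argument needs an antisymmetric vector kernel, a nonlocal integration by parts and the Cauchy--Schwarz inequality. Neither of them gives the upper bound.
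\end{rem}

\begin{rem}
The same proof applies to any even, nonnegative, integrable kernel $C$ that vanishes for $|z|>\delta$. It gives \eqref{eq:twosided} with $m=\int C(z)\,dz$ and $\sigma=\int C(z)|z|^2\,dz$.
\end{rem}

\subsection{The condition number of the stiffness matrix}\label{sec:K}

Let $V_h\subset V$ have the basis $\phi_1,\dots,\phi_N$, and let $K_{ij}:=a(\phi_i,\phi_j)$. For $U\in\R^N$ write $u_h=\sum_iU_i\phi_i$. Let $\mu_-,\mu_+>0$ be bounds for the spectrum of the mass matrix, so that
\begin{equation}\label{eq:mass}
\mu_-|U|^2\le\norm{u_h}^2\le\mu_+|U|^2 .
\end{equation}
Any bound on $\kappa(K)$ must involve the basis, since rescaling one basis function can make $\kappa(K)$ arbitrarily large.

The discretizations in \cite{AP} use a mesh of cubes of side $h$, and for them $\mu_+/\mu_-$ is independent of $h$ and $\delta$. For piecewise constants, $\mu_\pm=h^d$. For piecewise multilinear functions, the element mass matrix is the $d$-fold Kronecker power of $\frac h6\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, so its eigenvalues lie in $[(h/6)^d,(h/2)^d]$. Each basis function lives on at least one and at most $2^d$ elements. Summing over the elements gives \eqref{eq:mass} with $\mu_-=(h/6)^d$ and $\mu_+=h^d$.

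\begin{theorem}\label{thm:main}
Let $\Omega\subset\{|x|\le r\}$ be open and let $\delta_0>0$ be arbitrary. For all $0<\delta\le\delta_0$ and all nonzero $u\in V$,
\begin{equation}\label{eq:equiv}
\frac{d\,w_d}{(d+2)(r+\delta_0)^2}\;\delta^{d+2}\le\frac{a(u,u)}{\norm{u}^2}\le2w_d\,\delta^d .
\end{equation}
For any basis satisfying \eqref{eq:mass},
\begin{equation}\label{eq:kappa}
\kappa(K)\le\frac{\mu_+}{\mu_-}\cdot\frac{2(d+2)}{d}\Big(1+\frac r\delta\Big)^2 .
\end{equation}
In particular, if $\mu_+/\mu_-$ is bounded, then $\kappa(K)\lesssim\delta^{-2}$ for $\delta\le\delta_0$, uniformly in the mesh size.
\end{theorem}

\begin{proof}
Substituting the values of $m$ and $\sigma$ in \eqref{eq:twosided} gives \eqref{eq:equiv}. Since $U^TKU=a(u_h,u_h)$, the estimates \eqref{eq:twosided} and \eqref{eq:mass} place the eigenvalues of $K$ in $[\mu_-\sigma/R^2,\,2m\mu_+]$. The ratio of the endpoints is the right side of \eqref{eq:kappa}.\qed
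\end{proof}

This contains \cite[Theorem 1]{AP}, with explicit constants and with no smallness condition on $\delta_0$.

\subsection{Comparison with computed condition numbers}

For $\Omega=(0,1)^d$ we may take $r=\sqrt d/2$, after moving the origin to the center. Table \ref{tab:K} compares \eqref{eq:kappa} with the values computed in \cite[\S4]{AP} for piecewise constants. The bound exceeds them by a factor of about $2$ in one dimension and about $5$ in two.

\begin{table}[ht]
\centering
\begin{tabular}{|l|rrr|rrr|}
\hline
 &\multicolumn{3}{c|}{$d=1$, $h=1/8000$}&\multicolumn{3}{c|}{$d=2$, $h=1/200$}\\
\hline
$1/\delta$ &20&40&80&10&20&40\\
$\kappa(K)$ from \cite{AP} &315&1220&4800&50.5&190&721\\
Bound \eqref{eq:kappa}, rounded up &726&2646&10086&261&918&3431\\
\hline
\end{tabular}
\caption{Computed condition numbers and the bound of Theorem \ref{thm:main}.}\label{tab:K}
\end{table}

\section{An Application to Nonlocal Substructuring}\label{sec:schur}

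As in the two-domain experiments of \cite[\S6]{AP}, we cut $\Omega$ along a flat interface of width $\delta$,
\[
\Gamma:=\{x\in\Omega:|x_1-t|<\delta/2\},\qquad |t|\le r .
\]

\subsection{An estimate on the interface}

The paraboloid spreads its concavity over all of $\Omega$. A weight that bends only at the interface gains one power of $\delta$ there.

\begin{lem}\label{lem:trace}
Let $c_d:=\int_{|z|\le1}(|z_1|-\frac12)_+\,dz>0$. For every $\delta>0$ and $u\in V$,
\[
a(u,u)\ge\frac{c_d\,\delta^{d+1}}{2R}\,\norm{u}^2_{L_2(\Gamma)} .
\]
\end{lem}

\begin{proof}
Let $p(x):=2R-|x_1-t|$, so that $0<p\le2R$ on $\{|x|\le R\}$. The derivation of \eqref{eq:test} used only the sign conditions on the weight, so it applies to this $p$ and gives
\[
a(u,u)\ge\int_\Omega\frac{\mathcal{L}p(x)}{p(x)}\,u(x)^2\,dx .
\]
Put $s=x_1-t$. Pairing $z$ with $-z$ and using $|s+z_1|+|s-z_1|=2\max(|s|,|z_1|)$, we find
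\[
\mathcal{L}p(x)=\int_{|z|\le\delta}\big(|s+z_1|-|s|\big)\,dz=\int_{|z|\le\delta}\big(|z_1|-|s|\big)_+\,dz .
\]
This is nonnegative everywhere, and it is at least $c_d\,\delta^{d+1}$ on $\Gamma$.\qed
\end{proof}

\subsection{The condition number of the Schur complement}

Split the coefficients as $U=(U_I,q)$. The vector $q$ belongs to the basis functions that do not vanish identically on $\Gamma$, and $U_I$ to those interior to the two subdomains. Eliminating $U_I$ leaves the Schur complement $S_\Gamma:=K_{\Gamma\Gamma}-K_{\Gamma I}K_{II}^{-1}K_{I\Gamma}$. Since $K$ is positive definite, completing the square shows that
\begin{equation}\label{eq:min}
q^TS_\Gamma\,q=\min_{U_I}\,a(u_h,u_h).
\end{equation}
For any splitting of the unknowns, \eqref{eq:min} places the spectrum of $S_\Gamma$ between the extreme eigenvalues of $K$. Thus \eqref{eq:kappa} also bounds $\kappa(S_\Gamma)$, which is the condition number estimate of \cite[Theorem 2]{AP}. For the flat interface we can say more.

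\begin{theorem}\label{thm:schur}
Suppose that $\Omega$ and the flat interface $\Gamma\ne\emptyset$ are, up to null sets, unions of elements of a mesh of cubes of side $h$. Use piecewise constant or piecewise multilinear shape functions. Then
\[
\kappa(S_\Gamma)\le\frac{4\cdot6^d\,w_d}{c_d}\Big(1+\frac r\delta\Big).
\]
\end{theorem}

\begin{proof}
Take $\mu_\pm$ as in \S\ref{sec:K}, so that $\mu_+/\mu_-\le6^d$. Choosing $U_I=0$ in \eqref{eq:min} gives $q^TS_\Gamma q\le2m\mu_+|q|^2$. Every interface basis function lives on at least one element of $\Gamma$. Summing the element estimates over $\Gamma$ therefore gives $\norm{u_h}^2_{L_2(\Gamma)}\ge\mu_-|q|^2$ for every $U_I$. By Lemma \ref{lem:trace},
\[
q^TS_\Gamma\,q\ge\frac{c_d\,\delta^{d+1}}{2R}\,\mu_-|q|^2 .
\]
Dividing the upper bound by the lower bound proves the claim.\qed
\end{proof}

\section{Conclusions}\label{sec:concl}

For the scalar nonlocal Dirichlet problem on a bounded domain, both sides of the spectral equivalence follow from the single weighted inequality \eqref{eq:test}. With a paraboloid as the weight, it gives $\kappa(K)\lesssim\delta^{-2}$ for bounded $\delta$ and uniformly conditioned mass matrices. With a piecewise linear weight, it gives $\kappa(S_\Gamma)\lesssim\delta^{-1}$ in the setting of Theorem \ref{thm:schur}. These are the two rates seen in the experiments of \cite{AP}.

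The argument relies on the nonnegativity of a scalar kernel and on a Dirichlet condition over the whole boundary layer. We have not treated Neumann conditions or the vector-valued peridynamic operator, and the improved Schur complement bound is not claimed for curved interfaces.

\end{document}
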